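# One-Bit Planar Rotations Reach the Shannon Limit for Randomized Mean Flattening at Two Bits per Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

Online rotations flatten the temporal mean of a block of KV-cache vectors so that a quantizer's offset can absorb it. Temporal Rotation Quantization (TRQ) stores such a rotation in $2(d-1)$ bits, and each stored symbol sets one planar rotation and nothing else. We ask how well this *read-once* format can do when the wiring, the angle sets and the fixed orthogonal maps between rotations are free. On a uniformly random mean, TRQ leaves at least $1/9-o(1)$ of the squared norm unflattened, and no $2d$-bit description can leave less than $1/16-o(1)$. We show that the read-once format reaches this limit. For every integer $R\ge2$ and $d$ a power of two, we construct a network of at most $R(d-1)$ half-turns, each switched by its own bit. It leaves at most $4^{-R}+o(1)$ of any given mean, in expectation over fixed maps drawn in advance. For fixed accuracy it is fitted and applied in $O(d\log d)$ operations, with a fitting constant exponential in a power of the inverse accuracy. We also prove that, whatever the fixed maps, a read-once network misses the limit if it has fewer than half a bit per channel or a layer of $\Omega(d)$ parallel switches.

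## 1. Introduction

Orthogonal transforms are a standard way to prepare a KV-cache for low-bit quantization [2, 3, 4]. Lucas, Prastakos and Mazumder [1] fit the transform online. Their method, TRQ, uses a tree of $d-1$ two-bit planar rotations to move the mean of a temporal block into one coordinate, which a Hadamard transform then turns into a constant vector. They prove that greedy fitting is optimal for a fixed tree. This leaves open how much is lost by using a tree.

If the stored bits may be decoded jointly, the answer is classical. Any codebook of directions can be realized by reflections, or by a tree whose angles are computed from the whole bit string. The best residual at $R$ bits per channel is then Shannon's $4^{-R}$ [6]. The attraction of TRQ is that it needs no such decoding, since each symbol is read once, by one $2\times2$ rotation. This is a real restriction, because changing a symbol changes the transform by a matrix of rank at most two.

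Two properties of read-once networks guide our construction.

**(i) Wide layers waste bits.** When many rotations act in parallel, most of them see little of the vector's mass. Many settings then describe almost the same direction. We prove that this costs a constant in the residual.

**(ii) A bit can have a lasting effect without being copied.** Suppose all switches act on a small group of *carrier* channels, and the carrier is repeatedly mixed and read out. Then one switch influences every later readout.

Is the second effect strong enough to remove the loss entirely? We show that it is at two bits per channel, and at every larger integer rate (Theorem 1). The guarantee is asymptotic and holds for each mean in expectation over the fixed maps. The only data-dependent operations are sign changes on pairs of channels. Some condition on the rate is necessary: below half a bit per channel, every read-once network misses the limit (Theorem 2).

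## 2. Related Work

**Rotations and KV-cache quantization.** PolarQuant [3] also quantizes the angles of a balanced tree separately, and obtains error $\varepsilon$ with $O(\log(1/\varepsilon))$ bits per channel. TurboQuant [4] applies scalar quantization after a random rotation and has expected error about $0.117$ at two bits. KV-Kashin [5] avoids table lookups by adding sign vectors in fixed bases, and its greedy guarantee at two bits is $1/4$. We use the same guarantee as these last two methods, an expectation over shared randomness. Layers of continuous phases between fixed unitary mixers are studied in beamforming [14].

**Codes that attain the Shannon limit.** Tree codes [7] and sparse regression codes [9] attain the rate–distortion function, as does the scheme of No and Weissman [10], which iterates fixed orthogonal matrices. Trellis-coded quantization [8] is a practical relative of tree codes. In these constructions a group of bits selects a branch label, a dictionary column or a set of coordinates. Our carrier plays the role of a trellis state, but it is updated only by fixed linear maps and single-bit half-turns.

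**Codes built from local operations.** Low-density generator matrix codes of bounded degree stay away from the rate–distortion bound [12, 13]. Compound codes with hidden bits reach it with bounded degrees [11]. Our two theorems are analogues for orthogonal circuits. We borrow the second moment strategy from [11], its combination with concentration from Frieze [15], and the idea of counting nearby codewords from [12, 13]. To our knowledge, no read-once network was previously known to reach the limit at any positive rate.

## 3. Preliminaries

### 3.1. Read-once networks

A *network* on $d$ channels is a family of matrices

$$G(\theta)=F_mQ_m(\theta_m)F_{m-1}\cdots F_1Q_1(\theta_1)F_0. \tag{1}$$

Each $F_i$ is a fixed orthogonal matrix. Each *switch* $Q_i(\theta_i)$ rotates a fixed pair of channels by an angle from a finite set $\Theta_i$, with $|\Theta_i|\ge2$. All combinations of angles are allowed, so the network uses $\sum_i\log_2|\Theta_i|$ bits. A *layer* is a run of switches on disjoint pairs with no fixed maps between them.

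Let $H$ be the normalized Hadamard matrix. The flatness objective of [1] is $\min_c\|\mu^\top GH-c\mathbf 1^\top\|^2=\|\mu\|^2-\langle\mu,Ge_1\rangle^2$. For a unit mean $\mu$, we therefore define the *residual* of a network as

$$\mathcal J(\mu)=1-\max_\theta\langle\mu,G(\theta)e_1\rangle^2. \tag{2}$$

### 3.2. The counting bound

Write $\rho(R)=\sqrt{1-4^{-R}}$. Let $v$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge3$. For a unit vector $x$ and $0\le r\le1$,

$$\frac{(1-r^2)^{k/2}}{2k}\le\Pr[\langle v,x\rangle\ge r]\le\Pr[|\langle v,x\rangle|\ge r]\le(1-r^2)^{(k-2)/2}. \tag{3}$$

The right side is the probability that the projection of $v$ on a plane has norm at least $r$. The left side follows because the density of $\langle v,x\rangle$ at $t\in[0,1]$ is at least $\frac t2(1-t^2)^{(k-3)/2}$.

A union bound now shows the following. If $A\subset\mathbb R^d$ consists of at most $2^{(R+o(1))d}$ vectors of norm at most one, then with probability $1-o(1)$,

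$$\max_{u\in A}|\langle v,u\rangle|\le\rho(R)+o(1). \tag{4}$$

Thus $Rd$ bits leave an average residual of at least $4^{-R}-o(1)$.

The TRQ tree is further from this limit. Each of its four angles either passes on one child or weights both by $\pm1/\sqrt2$. The vector $Ge_1$ is therefore determined by its sign pattern in $\{-1,0,1\}^d$. By (4), the average residual is at least $1/9-o(1)$ for any fixed layout.

## 4. Method

Fix an integer $R\ge2$. Implicit constants may depend on $R$.

### 4.1. The carrier

Split $N=nk$ channels into $n$ groups of even size $k$, and put $K=k/2$. The first group is the carrier. For $\sigma\in\{\pm1\}^K$, let $D(\sigma)$ multiply the $i$-th pair of carrier channels by $\sigma_i$. This is a layer of $K$ switches with angle set $\{0,\pi\}$.

Given fixed $k\times k$ orthogonal matrices $W_j$, start from $x_0=e_1$ and set

$$y_j=W_jx_{j-1},\qquad x_j=D(\sigma_j)y_j,\qquad j=1,\dots,2Rn. \tag{5}$$

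**Readout.** Group the layers into $n$ *rounds* of $2R$ layers. After round $t<n$, apply $k$ fixed planar rotations, each pairing a carrier channel with a channel of a new group. Choose their angle so that a fraction $1/(n-t+1)$ of the carrier's squared norm moves to that group. Up to the order of the groups, the first column of the resulting transform is

$$u_\sigma=n^{-1/2}(x_{2R},x_{4R},\dots,x_{2Rn}). \tag{6}$$

**Bit count.** There are $RN$ switches. Negating any two layers of the first round leaves $u_\sigma$ unchanged. We may therefore freeze one switch in each of the first $2R-1$ layers without losing any vector $u_\sigma$. At most $R(N-1)$ switches remain.

**Proposition 1 (One block).** *For every sufficiently large power of two $N$, there are $n$, $k$ and $W_j$ such that, for a uniform unit vector $v\in\mathbb R^N$,*

$$\mathbb E\max_\sigma\langle v,u_\sigma\rangle\ge\rho(R)-O(N^{-1/7}).$$

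The proof takes random $W_j$ and bounds the number of pairs of settings that both fit the target. The difficult pairs are those whose carriers stay at a small angle $s$. For $R=2$, a direct count lets each of the four layers multiply their weight by about $1+s^2$, while the readout multiplies it by about $1-\frac{15}4s^2$. Since $4>15/4$, that count narrowly fails. We restrict to carriers whose mass is distributed typically, which recovers enough. The proof is in Sections 7.1–7.3.

### 4.2. From one block to $d$ channels

Let $B=d/N$. We apply four maps to $e_1$, in this order:

1. A Hadamard transform of size $B$ spreads it evenly over the first channels of $B$ blocks.
2. Each block passes through its own copy of the network in Proposition 1.
3. A Haar-random orthogonal matrix $O$ of size $N$ acts on every block.
4. We apply $U^\top$, where $U=\Pi HS$ is a randomized Hadamard transform [16], with random diagonal signs $S$ and a uniformly random permutation $\Pi$.

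The matrices $O,S,\Pi$ are independent. They are drawn once and shared by all temporal blocks.

### 4.3. Optimality at two or more bits per channel

**Theorem 1 (Half-turns reach the Shannon limit).** *Fix an integer $R\ge2$. Let $N\le d$ be powers of two, with $N$ sufficiently large. The network above has at most $R(d-1)$ switches, each with angle set $\{0,\pi\}$. For every unit vector $\mu$,*

$$\mathbb E_{O,S,\Pi}\,\mathcal J(\mu)\le4^{-R}+O(N^{-1/7}).$$

*The transform and its inverse are applied in $O(d\log d+dN)$ arithmetic operations. An optimal setting is found in $O(d\log d+dN2^{RN})$ operations.*

The proof is in Section 7.4. With $N=d$, the excess over $4^{-R}$ is $O(d^{-1/7})$. With $N=\Theta(\varepsilon^{-7})$, the excess is $\varepsilon$ and both costs are $O_\varepsilon(d\log d)$. By linearity of expectation, for any distribution of means some fixed choice of $O,S,\Pi$ achieves the same bound on average.

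## 5. Lower Bounds

The carrier network is narrow and deep. The next theorem shows that narrowness is necessary, and that the limit cannot be reached at every rate. It allows arbitrary fixed maps and arbitrary angle sets.

**Theorem 2 (Two obstructions).** *Fix $R>0$ and $\alpha>0$, and let $d\to\infty$. Consider a network with at most $Rd$ bits, and let $\mu$ be a uniform unit vector.*

*(a) If the network has a layer of at least $\alpha d$ switches, then*

$$\mathbb E\,\mathcal J(\mu)\ge4^{-R}+\tfrac12\rho(R)\,e^{-34\cdot4^R/\alpha}-o(1).$$

*(b) If $R<1/2$, then $\mathbb E\,\mathcal J(\mu)\ge1-R-o(1)$, and $1-R>4^{-R}$.*

The error terms are uniform over networks. So if the network is drawn at random, some $\mu$ satisfies the same bounds in expectation. Part (a) covers every balanced tree whose first-level nodes each have at least two angles. The proof is in Section 7.5.

| Transform, two bits per channel | Average residual as $d\to\infty$ |
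|---|---|
| Any family of transforms | at least $1/16$ |
| TRQ tree, any fixed layout | at least $1/9$ |
| Any network with a layer of $\alpha d$ switches | at least $1/16+c(\alpha)$, with $c(\alpha)>0$ |
| **Carrier network, $N\to\infty$** | $\mathbf{1/16}$ |

## 6. Conclusion and Limitations

At TRQ's bit budget, setting each planar rotation by its own stored symbol costs nothing asymptotically. The optimal residual is $1/16$, and one-bit half-turns attain it. Reaching it requires that all layers have $o(d)$ switches.

We claim no improvement at $d=128$. Our fixed maps need general multiplications, the $W_j$ are shown to exist by a probabilistic argument, and fitting searches each block exhaustively. The guarantee is not simultaneous over all means for one draw of the fixed maps. The most natural open case is $R=1$, which lies between the ranges of Theorem 1 and Theorem 2(b).

## References

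1. R. Lucas, P. Prastakos, R. Mazumder. Online temporal rotations for 2 bit KV-cache quantization in video diffusion transformers. arXiv:2611.26334, 2026.
2. S. Ashkboos et al. QuaRot: Outlier-free 4-bit inference in rotated LLMs. NeurIPS, 2024.
3. I. Han, P. Kacham, A. Karbasi, V. Mirrokni, A. Zandieh. PolarQuant: Quantizing KV caches with polar transformation. arXiv:2502.02617, 2025.
4. A. Zandieh, M. Daliri, M. Hadian, V. Mirrokni. TurboQuant: Online vector quantization with near-optimal distortion rate. ICLR, 2026.
5. T. Daulbaev, I. Oseledets. KV-Kashin: Codebook-free two-bit KV-cache compression. arXiv:2612.44913, 2026.
6. A. D. Wyner. Random packings and coverings of the unit $n$-sphere. Bell Syst. Tech. J., 1967.
7. F. Jelinek. Tree encoding of memoryless time-discrete sources with a fidelity criterion. IEEE Trans. Inf. Theory, 1969.
8. M. W. Marcellin, T. R. Fischer. Trellis coded quantization of memoryless and Gauss–Markov sources. IEEE Trans. Commun., 1990.
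9. R. Venkataramanan, T. Sarkar, S. Tatikonda. Lossy compression via sparse linear regression: Computationally efficient encoding and decoding. arXiv:1212.1707, 2012.
10. A. No, T. Weissman. Rateless lossy compression via the extremes. arXiv:1406.6730, 2014.
11. M. J. Wainwright, E. Martinian. Low-density graph codes that are optimal for source/channel coding and binning. arXiv:0704.1818, 2007.
12. A. G. Dimakis, M. J. Wainwright, K. Ramchandran. Lower bounds on the rate-distortion function of LDGM codes. arXiv:0808.2073, 2008.
13. S. Kudekar, R. Urbanke. Lower bounds on the rate-distortion function of individual LDGM codes. arXiv:0804.1697, 2008.
14. N. Zlatanov, D. Salakhov. Programmable unitary RF networks for narrowband hybrid beamforming. arXiv:2603.17616, 2026.
15. A. M. Frieze. On the independence number of random graphs. Discrete Math., 1990.
16. N. Ailon, B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. STOC, 2006.
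17. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
18. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## 7. Appendix

In Sections 7.1–7.3, put $\kappa=\sqrt{5/6}$ and

$$\varphi(z)=\min\{1+z,\ e^{\kappa z}\},\qquad C(q)=\Big(1-(4^R-1)\frac{1-q}{1+q}\Big)_+^{1/2},$$

for $z\ge0$ and $|q|\le1$, with $C(-1)=0$. Note that $C(q)=0$ for $q\le0$. The function $\ln\varphi$ is increasing and concave and vanishes at zero, so $\varphi(a+b)\le\varphi(a)\varphi(b)$.

### 7.1. A deterministic inequality for one round

A *step* from $q$ to $q'$ is given by $|q|<1$, $|\tau|\le1$ and $|\xi|<1$, with

$$q'=q\tau+sz\xi,\qquad s=\sqrt{1-q^2},\qquad z=\sqrt{1-\tau^2}. \tag{7}$$

Put $s'=\sqrt{1-q'^2}$ and $h=s\sqrt{1-\xi^2}>0$. The *weight* of the step is

$$\Gamma=\varphi(z)\frac{h^2}{ss'}.$$

Since $q^2+s^2\xi^2=1-h^2$, we can write $(q,s\xi)=\sqrt{1-h^2}\,(\cos\alpha,\sin\alpha)$. Choose $\beta$ with $(\tau,z)=(\cos(\alpha+\beta),\sin(\alpha+\beta))$. Then $q'=\sqrt{1-h^2}\cos\beta$, and

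$$s^2=h^2+(1-h^2)\sin^2\alpha,\qquad s'^2=h^2+(1-h^2)\sin^2\beta. \tag{8}$$

In particular $h\le\min\{s,s'\}$. This description is symmetric in $\alpha$ and $\beta$, so there is a step from $q'$ to $q$ with the same weight.

**Lemma 1.** *Every step satisfies $\Gamma\le(1+s')s/s'$ and $\Gamma\le1+h^2$.*

*Proof.* By (8), $ss'$ is the modulus of $(h\cos\alpha+i\sin\alpha)(h\cos\beta+i\sin\beta)$. Hence

$$ss'=|X+ihz|,\qquad X=\tfrac{1+h^2}2\,\tau-\tfrac{1-h^2}2\cos(\alpha-\beta).$$

So $ss'\ge hz$. Using $\varphi(z)\le1+z$, we get $\Gamma\le h^2/(ss')+h\le s/s'+s$, which is the first claim.

For the second, write $z=2x/(1+x^2)$ and $|\tau|=(1-x^2)/(1+x^2)$ with $x\in[0,1]$. If $x\le h$, then $|X|\ge(h^2-x^2)/(1+x^2)$, so $ss'\ge(h^2+x^2)/(1+x^2)$. By Cauchy–Schwarz,

$$\Gamma\le\frac{h^2(1+x)^2}{h^2+x^2}\le1+h^2.$$

If $x>h$, then $z\ge2h/(1+h^2)$, so $\Gamma\le h(1+1/z)\le h+(1+h^2)/2\le1+h^2$. ∎

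Define

$$V(S)=\begin{cases}1/(1+S^2),&0\le S\le1,\\ 1/(2S),&S\ge1,\end{cases}\qquad P(t)=1-\tfrac74t-\tfrac{25}3t^2,\qquad t_*=0.105.$$

Then $P(t_*)=0.724375$. Call a nonincreasing function $w:(0,\infty)\to[0,1]$ *admissible* if $Sw(S)\le1/4$ for all $S$, and

$$(1+t)^2\,w(\sqrt t)^2\le P(\min\{t,t_*\})\qquad\text{for }0<t\le(\sqrt2-1)^2. \tag{9}$$

**Lemma 2.** *If $w$ is admissible and $\lambda\ge1$, every step satisfies $\Gamma\,w(\lambda s)\le V(\lambda s')$.*

*Proof.* Put $S=\lambda s$, $S'=\lambda s'$ and $t=\lambda^2h^2$. Then $t\le\min\{S^2,S'^2\}$, so $w(S)\le w(\sqrt t)$.

*Case 1: $S'\ge\sqrt2-1$.* Lemma 1 gives $\Gamma w(S)\le(1+\min\{1,S'\})/(4S')$. For $S'\ge1$ this equals $V(S')$. For $S'\le1$ it is at most $V(S')$, because

$$(1+S')(1+S'^2)-4S'=(S'-1)(S'^2+2S'-1)\le0.$$

In the remaining cases $S'<\sqrt2-1$, and we must show that $Y:=[\Gamma w(S)(1+S'^2)]^2\le1$.

*Case 2: $S'<\sqrt2-1$ and $t\ge t_*$.* Lemma 1 gives $\Gamma\le1+t$. By (9),

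$$Y\le P(t_*)(4-2\sqrt2)^2<0.725\cdot1.373<1.$$

*Case 3: $S'<\sqrt2-1$ and $t<t_*$.* Define $a,b\ge0$ by $S^2=t+(1-t)a^2$ and $S'^2=t+(1-t)b^2$. Since $\lambda\ge1$, (8) gives $a\ge|\sin\alpha|$ and $b\ge|\sin\beta|$. Hence $z\le a+b$. Also $b\le S'<\sqrt2-1$ and $1+S'^2\le(1+t)(1+b^2)$. By (9),

$$Y\le\frac{\varphi(a)^2\,t}{S^2}\cdot\frac{\varphi(b)^2(1+b^2)^2\,t}{S'^2}\cdot P(t). \tag{10}$$

We claim that

$$\varphi(a)\le\kappa a+\sqrt{1+a^2},\qquad\varphi(b)(1+b^2)\le\kappa b+\sqrt{1+\tfrac92b^2}. \tag{11}$$

The first inequality holds for every $a\ge0$. For $a\ge1/5$, it follows from $(1+(1-\kappa)a)^2\le1+a^2$, as $1-\kappa<0.088$. For $a\le1/5$, it follows from $e^{\kappa a}-\kappa a\le1+0.45a^2\le\sqrt{1+a^2}$.

For the second inequality, use $\varphi(b)\le1+b\le\sqrt2$ and the first one to get

$$\varphi(b)(1+b^2)-\kappa b\le\sqrt{1+b^2}+\sqrt2\,b^2.$$

The square of the right side is $1+b^2(1+2\sqrt{2+2b^2}+2b^2)\le1+4.41b^2$. This proves (11).

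Let $c\in\{1,9/2\}$ and $\vartheta=t/(1-(c+1)t)>0$. For $x\ge0$, Cauchy–Schwarz gives

$$\big(\kappa x+\sqrt{1+cx^2}\big)^2\le(1+\kappa^2\vartheta)\Big(1+cx^2+\frac{x^2}\vartheta\Big)=(1+\kappa^2\vartheta)\,\frac{t+(1-t)x^2}t.$$

The reciprocal of $1+\kappa^2\vartheta$ is $1-\frac{5t}{6-7t}$ for $c=1$, and $1-\frac{5t}{6-28t}$ for $c=9/2$. By (10) and (11), it suffices to show that $P(t)$ is at most the product of these two numbers. That follows from

$$\frac5{6-7t}+\frac5{6-28t}\le\frac74+\frac{25}3t\qquad(0\le t\le t_*).$$

The left side is convex, so we check the endpoints. At $0$ we have $5/3\le7/4$. At $t_*$ the left side is below $2.59$ and the right side is $2.625$. ∎

**Lemma 3.** *If $q_0,\dots,q_{2R}$ are joined by steps of weights $\Gamma_1,\dots,\Gamma_{2R}$, then*

$$C(q_0)\,\Gamma_1\cdots\Gamma_{2R}\,C(q_{2R})\le1.$$

*Proof.* We first exhibit two admissible functions.

Let $\lambda=2^{R-2}$. Put $w_0(S)=C(\sqrt{1-S^2/\lambda^2})$ for $S\le\lambda$, and $w_0(S)=0$ otherwise. This function is nonincreasing. Where $C(q)>0$,

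$$(1-q^2)C(q)^2=(1-q)\big(2-4^R(1-q)\big)\le4^{-R},$$

so $Sw_0(S)\le\lambda2^{-R}=1/4$. Next, with $s^2=1-q^2$,

$$\frac{1-q}{1+q}=\frac{s^2}{(1+q)^2}\ge\frac{s^2}{4-2s^2}\ge\frac{s^2}4+\frac{s^4}8.$$

In the range of (9), it follows that $w_0(\sqrt t)^2\le1-\frac{15}4t-\frac{15}8t^2$ if $R=2$, and $w_0(\sqrt t)^2\le1-\frac{63}{16}t$ if $R\ge3$. The left side of (9) is therefore at most

$$1-\tfrac74t-\tfrac{67}8t^2\qquad\text{or}\qquad1-\tfrac{31}{16}t-\tfrac{55}8t^2,$$

respectively. Both polynomials are decreasing for $t\ge0$ and are at most $P$ on $[0,t_*]$. So $w_0$ is admissible.

The function $w_1(S)=V(2S)$ is also nonincreasing, with $Sw_1(S)\le1/4$. Its left side in (9) is $((1+t)/(1+4t))^2$. This is convex and decreasing, equals $1$ at $0$, and is below $0.61$ at $t_*$. Since $P$ is concave, $w_1$ is admissible.

Write $s_i=\sqrt{1-q_i^2}$. Lemma 2 with $w_0$ gives $C(q_0)\Gamma_1\le V(2^{R-2}s_1)$. For $2\le i\le R-1$, Lemma 2 with $w_1$ gives

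$$\Gamma_i\,V(2^{R-i}s_{i-1})\le V(2^{R-1-i}s_i).$$

Hence $C(q_0)\Gamma_1\cdots\Gamma_{R-1}\le1/(1+s_{R-1}^2)$. Lemma 1 gives $\Gamma_R\le1+s_{R-1}^2$, so $C(q_0)\Gamma_1\cdots\Gamma_R\le1$. Reversing the last $R$ steps gives the same bound for the other half. ∎

### 7.2. Typical carriers

For a unit vector $y\in\mathbb R^k$ and $\eta\in\{\pm1\}^K$, let $p_\eta$ be the squared norm of $y$ on the pairs where $\eta_i=-1$. Put

$$z_\eta(y)=\sqrt{1-\langle y,D(\eta)y\rangle^2}=2\sqrt{p_\eta(1-p_\eta)}.$$

Call $y$ *typical* if $z_\eta(y)\ge k^{-2}$ for every nonconstant $\eta$, and

$$\sum_\eta\varphi(z_\eta(y))^{-K}\le e^{7\sqrt K}. \tag{12}$$

**Lemma 4.** *For large $k$, a uniform unit vector is typical with probability at least $1/2$.*

*Proof.* The squared norms on the $K$ pairs are distributed as $\epsilon_i/\Sigma$, where the $\epsilon_i$ are independent standard exponentials and $\Sigma=\sum_i\epsilon_i$. Each is below $k^{-4}$ with probability at most $Kk^{-4}$. So the first condition fails with probability $o(1)$.

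For (12), we use $\varphi(z)^{-K}\le(1+z)^{-K}+e^{-\kappa zK}$ and bound the two sums separately.

*First sum.* If $\eta$ has $j$ minus signs, $0<j<K$, then $p_\eta$ has density $(K-1)\binom{K-2}{j-1}p^{j-1}(1-p)^{K-j-1}$. Also $\binom Kj\le K\binom{K-2}{j-1}$. The sum of these densities over all nonconstant $\eta$ is therefore at most

$$K^2\sum_i\binom{K-2}i^2p^i(1-p)^{K-2-i}\le K^2\big(\sqrt p+\sqrt{1-p}\big)^{2(K-2)}=K^2(1+z)^{K-2},$$

where $z=2\sqrt{p(1-p)}$. Thus $\mathbb E\sum_\eta(1+z_\eta)^{-K}\le K^2+2$. With probability at least $7/8$, the sum is at most $8(K^2+2)$.

*Second sum.* With probability at least $15/16$, we have $\Sigma\le K+4\sqrt K$. With probability at least $1-2e^{-8}$, the empirical distribution function of the $\epsilon_i$ is uniformly within $2/\sqrt K$ of the true one [17]. Assume both events.

For $\lambda\ge0$, concavity of the logarithm gives

$$\int_0^\infty e^{-x}\ln(1+e^{-\lambda x})\,dx\le\int_0^\infty\ln(1+e^{-(1+\lambda)x})\,dx=\frac{\pi^2}{12(1+\lambda)}\le\frac{\kappa^2}{1+\lambda}.$$

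The function $x\mapsto\ln(1+e^{-\lambda x})$ is monotone with values in $[0,1]$. So, simultaneously for all $\lambda\ge0$,

$$\ln\#\{\eta:p_\eta\le p\}\le\lambda p\Sigma+\sum_i\ln(1+e^{-\lambda\epsilon_i})\le\lambda p\Sigma+\frac{\kappa^2K}{1+\lambda}+2\sqrt K.$$

For $0<p\le1/2$, take $1+\lambda=\kappa/\sqrt p$. Then $0\le\lambda p\le1$, and the right side is at most

$$K(2\kappa\sqrt p-p)+6\sqrt K\le2\kappa K\sqrt{p(1-p)}+6\sqrt K.$$

The last step uses $2\kappa\sqrt p\le1+\sqrt{1-p}$. The resulting bound on the count also holds at $p=0$, where the count is one.

List the $\eta$ with $p_\eta\le1/2$ in increasing order of $p_\eta$. The $r$-th satisfies $e^{-\kappa z_\eta K}\le e^{6\sqrt K}/r$. Since $z_{-\eta}=z_\eta$, the second sum is at most $2(K+1)e^{6\sqrt K}$.

The two bounds give (12) for large $K$, and the failure probabilities total less than $1/2$. ∎

### 7.3. Proof of Proposition 1

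Take the $W_j$ independent and Haar-distributed. Let $g=(g_1,\dots,g_n)$ be an independent standard Gaussian vector in $\mathbb R^N$, and put $v_t=g_t/\|g_t\|$ and $\rho=\rho(R)$. We use all $2^{RN}$ settings, before any switch is frozen. Let $Z$ count the settings $\sigma$ for which every $y_j$ is typical and $\langle v_t,x_{2Rt}\rangle\ge\rho$ for every $t$.

*First moment.* For fixed $\sigma$, the $y_j$ are independent and uniform. By Lemma 4 and (3),

$$\mathbb EZ\ge2^{Rnk}\,2^{-2Rn}\Big(\frac{2^{-Rk}}{2k}\Big)^n=e^{-O(n\log k)}. \tag{13}$$

*The overlap of two settings.* Fix $\sigma$ and $\sigma'$, and let $\eta_j=\sigma_j\sigma'_j$ entrywise. Primes on vectors refer to $\sigma'$. Put

$$q_j=\langle x_j,x'_j\rangle,\qquad s_j=\sqrt{1-q_j^2},\qquad\tau_j=\langle y_j,D(\eta_j)y_j\rangle,\qquad z_j=z_{\eta_j}(y_j).$$

Given $W_1,\dots,W_{j-1}$, the vector $y_j$ is uniform, and $y'_j=q_{j-1}y_j+s_{j-1}\omega$ with $\omega$ a uniform unit vector orthogonal to $y_j$. Since $q_j=\langle D(\eta_j)y_j,y'_j\rangle$,

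$$q_j=q_{j-1}\tau_j+s_{j-1}z_j\xi_j,$$

where $\xi_j$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. If $s_{j-1}z_j=0$, we draw $\xi_j$ afresh. All the $y_j$ and $\xi_j$ are then independent.

The density of $\xi_j$ is $c(1-\xi^2)^{K-2}$, where $1/c\ge\int_{-1}^1|\xi|(1-\xi^2)^{K-2}d\xi=1/(K-1)$. Hence

$$\mathbb E(1-\xi_j^2)^{-(K-2)}=2c\le k. \tag{14}$$

*A bound along every path.* We claim that if all $y_j$ are typical, then almost surely

$$\prod_{j=1}^{2Rn}\varphi(z_j)(1-\xi_j^2)\ \prod_{t=1}^nC(q_{2Rt})^2\le4^Rk^2. \tag{15}$$

If every $\eta_j$ is constant, all factors are at most one. Otherwise let $j_0$ be the first index with $\eta_j$ nonconstant. The factors with $j<j_0$ are at most one, and the factor at $j_0$ is at most two. Since $|q_{j_0-1}|=1$, typicality gives $s_{j_0}=z_{j_0}\ge k^{-2}$.

Each later layer is a step in the sense of (7), and

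$$\varphi(z_j)(1-\xi_j^2)=\Gamma_j\,s_j/s_{j-1}.$$

The ratios telescope to at most $k^2$. In the round containing $j_0$, each remaining weight is at most two by Lemma 1. Apply Lemma 3 to every later round. This uses each factor $C(q_{2Rt})$ at most twice, and the unused factors are at most one. This proves (15).

*Second moment.* Suppose unit vectors $x,x'$ with inner product $q>-1$ both have correlation at least $\rho$ with $v_t$. Then their normalized sum has correlation at least $\rho\sqrt{2/(1+q)}$. By (3), this has probability at most

$$\Big(1-\frac{2\rho^2}{1+q}\Big)_+^{K-1}=\big(4^{-R}C(q)^2\big)^{K-1}\le4^{-R(K-1)}C(q)^{2(K-2)}.$$

For $q=-1$ the probability is zero.

Drop the typicality requirement for $\sigma'$, and use (15) raised to the power $K-2$. By independence and (14), the probability that both settings are counted is at most

$$4^{-R(K-1)n}(4^Rk^2)^K\prod_{j=1}^{2Rn}\Big(k\ \mathbb E\big[\mathbf 1\{y\text{ typical}\}\,\varphi(z_{\eta_j}(y))^{-(K-2)}\big]\Big).$$

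Sum over $\eta$ using (12) and $\varphi(z)\le2$ for $z\le1$. Then sum over the $4^{RKn}$ choices of $\sigma$. This gives

$$\mathbb EZ^2\le4^{Rn}(4^Rk^2)^K\big(4ke^{7\sqrt K}\big)^{2Rn}=e^{O(n\sqrt k+k\log k)}. \tag{16}$$

*Concentration.* We have $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2$. Independently of $Z$, each $\|g_t\|^2$ is at least $k-2\sqrt k$ with probability at least $1/2$, by Chebyshev's inequality. Let $f(g)=\max_\sigma\langle g,u_\sigma\rangle$. By (6), (13) and (16), some fixed choice of the $W_j$ satisfies

$$\Pr_g\big[f(g)\ge\rho\sqrt N(1-2/\sqrt k)\big]\ge e^{-\Delta},\qquad\Delta=O(n\sqrt k+k\log k).$$

The function $f$ is $1$-Lipschitz, so $\Pr[f\ge\mathbb Ef+r]\le e^{-r^2/2}$ for $r\ge0$ [18, Theorem 5.6]. Therefore

$$\mathbb Ef(g)\ge\rho\sqrt N(1-2/\sqrt k)-\sqrt{2\Delta}.$$

Negating the first layer negates $u_\sigma$, so $f\ge0$. For a uniform unit vector $v$, we get $\mathbb Ef(g)=\mathbb E\|g\|\,\mathbb Ef(v)\le\sqrt N\,\mathbb Ef(v)$.

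Finally, choose powers of two $k=\Theta(N^{2/3})$ and $n=N/k$. Then $\sqrt{\Delta/N}=O(N^{-1/6}\sqrt{\log N})$, which proves the proposition. ∎

### 7.4. Proof of Theorem 1

The network has at most $BR(N-1)\le R(d-1)$ switches. Split $U\mu$ into blocks $m_1,\dots,m_B$, and put $T_i=B\|m_i\|^2$.

Each coordinate of $HS\mu$ has fourth moment at most $3/d^2$. Each block is a uniformly random set of $N$ of these coordinates. Hence $\mathbb ET_i=1$, and

$$\mathbb E\|m_i\|^4\le\frac Nd\cdot\frac3d+\frac{N(N-1)}{d(d-1)}\le\frac{1+3/N}{B^2}.$$

So $\operatorname{Var}T_i\le3/N$. Since $\sqrt T\ge\frac{1+T}2-\frac{(T-1)^2}2$, we obtain $\mathbb E\sqrt{T_i}\ge1-3/(2N)$.

The blocks have separate switches. With $f$ as in Section 7.3,

$$\max_\theta\langle\mu,G(\theta)e_1\rangle=\frac1B\sum_{i=1}^B\sqrt{T_i}\ f\big(O^\top m_i/\|m_i\|\big),$$

where zero blocks contribute zero. Given $U$, each argument of $f$ is uniform on the sphere. By Proposition 1, the expectation is at least $\rho(R)-O(N^{-1/7})$. Jensen's inequality and (2) give the bound on the residual.

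The Hadamard transforms cost $O(d\log d)$. Each block costs $O(nk^2+N^2)=O(N^2)$ to apply or invert. The set of first columns is closed under negation, so maximizing the displayed correlation minimizes the residual. This is done by trying the at most $2^{RN}$ settings of each block separately. ∎

### 7.5. Proof of Theorem 2

Write $u_\theta=G(\theta)e_1$. There are at most $2^{Rd}$ settings.

**Part (a).** Let the layer have $\ell\ge\alpha d$ switches. Put

$$\delta=\tfrac12e^{-34\cdot4^R/\alpha},\qquad j=\lfloor\delta\ell\rfloor,\qquad\gamma=\alpha\delta\log_2\frac1{2\delta}.$$

Fix a setting $\theta$, and consider the unit vector entering the layer. At least $\ell/2$ of the layer's pairs carry squared norm at most $2/\ell$. Changing the angles at any $j$ of these pairs moves $u_\theta$ by at most $\sqrt{8j/\ell}\le\sqrt{8\delta}$. So every setting has at least

$$\binom{\lceil\ell/2\rceil}j\ge\Big(\frac1{2\delta}\Big)^j\ge2^{(\gamma-o(1))d}$$

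settings whose vectors lie within $\sqrt{8\delta}$ of its own.

Choose a maximal set of *centers* among the $u_\theta$, pairwise more than $2\sqrt{8\delta}$ apart. Their sets of nearby settings are disjoint, so there are at most $2^{(R-\gamma+o(1))d}$ centers. By maximality, each $u_\theta$ has a center $c_\theta$ with $\|u_\theta-c_\theta\|^2\le32\delta$. Write

$$u_\theta=\tfrac12(2u_\theta-c_\theta)+\tfrac12c_\theta,\qquad\|2u_\theta-c_\theta\|^2=1+2\|u_\theta-c_\theta\|^2\le(1+32\delta)^2.$$

Apply (4) to the two families of vectors on the right. With probability $1-o(1)$,

$$\max_\theta|\langle\mu,u_\theta\rangle|\le\tfrac12(1+32\delta)\rho(R)+\tfrac12\rho(R-\gamma)+o(1).$$

The function $\rho$ is concave and $\rho'(R)\ge4^{-R}\ln2$. The right side is therefore at most

$$\rho(R)+16\delta-\tfrac124^{-R}\alpha\delta\ln\frac1{2\delta}+o(1)=\rho(R)-\delta+o(1).$$

In particular $\delta\le\rho(R)$, so $(\rho(R)-\delta)^2\le\rho(R)^2-\rho(R)\delta$. Substituting in (2) proves (a).

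**Part (b).** There are at most $Rd$ switches. For any $y$ and any angle, $Q_i(\theta_i)y-y$ lies in the plane of switch $i$. Each switch thus increases the dimension of the span of the reachable vectors by at most two. So all $u_\theta$ lie in a subspace of dimension $d'=\lfloor2Rd\rfloor+1\le d$.

The projection of $\mu$ on this subspace has expected squared norm $d'/d$, and its direction is uniform and independent of its norm. There are at most $2^{d'/2}$ settings. By (4) in dimension $d'$,

$$\mathbb E\max_\theta\langle\mu,u_\theta\rangle^2\le\frac{d'}d\big(\rho(1/2)^2+o(1)\big)=R+o(1).$$

Finally, $4^{-R}$ is strictly convex and agrees with $1-R$ at $R=0$ and $R=1/2$. Hence $1-R>4^{-R}$ between these points. ∎
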